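\documentclass[prb,onecolumn]{revtex4}
\usepackage{amsfonts,amssymb,amsmath}
\newcommand{\D}{\mathcal D}
\newcommand{\Dl}{\mathcal D_{\rm loc}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Divergent spin-glass correlations force nonanalytic two-replica functions in Ising systems with random couplings and fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mouhanna and Tarjus showed, within the replica formalism, that 2-replica correlation functions can be nonanalytic in the difference of the applied sources only if the replicon operator is marginal. We prove a quantitative converse, without the replica trick and in any dimension. It holds for Ising systems with a Gaussian random field and independent couplings that are either symmetrically distributed or, on a graph of bounded degree, biased but of random sign (for instance Gaussian with any mean). A divergent infinite-volume spin-glass susceptibility forces a cusp at every momentum, with an exponent bounded in terms of the growth of spin-glass correlations. Spontaneous replica symmetry breaking, defined as a nonvanishing thermal variance of the overlap, forces a jump. When the ferromagnetic susceptibility is bounded, it is equivalent to a variation of the local 2-replica function over a source difference $N^{-1/2}$, where $N$ is the number of spins.
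\end{abstract}

\maketitle

\section{Introduction}

A system with quenched disorder may have many competing states, and the replica method records this in two ways. If all replicas are coupled to the same source, their permutation symmetry may break spontaneously, as in the mean-field theory of spin glasses \cite{EA,MPV}. A continuous replica symmetry breaking (RSB) is announced by a zero eigenvalue of the replicon operator \cite{AT}. If each replica has its own source, the symmetry is broken explicitly. One then looks for a cusp in the cumulants of the disorder as two sources merge. This is the route taken by the functional renormalization group (FRG) \cite{Fisher,TT}.

The most general link between the two descriptions is due to Mouhanna and Tarjus \cite{MT}. Using the 2-particle irreducible formalism, they identified the replicon operator with the operator whose invertibility keeps the 2-replica propagator $\widetilde G$ analytic. A cusp therefore requires a marginal replicon. Three questions remain. First, marginality only allows a cusp: the equation for its amplitude is homogeneous and is also solved by zero. Second, the identity gives neither the size nor the exponent of the singularity. Third, it concerns the stability of the replica symmetric solution, and does not describe a phase in which the symmetry is already broken.

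These questions have been answered by replica calculations in mean-field settings. For random manifolds, Le Doussal, M\"uller and Wiese, building on Ref.~\onlinecite{BBM}, found at infinite codimension a boundary layer whose width is the inverse square root of the volume. Outside it, the sources select the most distant states \cite{LW,LMW08}. Related calculations exist for spin glasses \cite{FN,LMW12,AJ}. On the rigorous side, there are theorems on chaos under a random perturbation of the disorder \cite{Chatterjee} and on chaos in mixed $p$-spin models \cite{CP,Chen}. For short-range models, Itoi, Mukaida and Tasaki proved that a broad overlap distribution makes the free energy singular in a coupling \emph{between} replicas \cite{IMT}. We know of no earlier proof, outside mean-field theory, that spin-glass correlations force a singularity for uncoupled replicas in different \emph{uniform} sources.

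We give such a proof here. We consider Ising systems with a Gaussian random field of any positive variance and with independent couplings of random sign, subject to the conditions of section II. The Edwards-Anderson model in any dimension, with or without a ferromagnetic bias, is included. The main result is a finite-volume lower bound on the variation of $\widetilde G$ across the line of equal sources. It has the following consequences at every momentum, including the zero momentum used in the FRG. If the infinite-volume spin-glass susceptibility diverges, a cusp does occur. If that susceptibility grows as a power of the length scale, the cusp exponent obeys an explicit bound. If the overlap has nonvanishing thermal fluctuations, $\widetilde G$ is discontinuous, whatever the type of RSB. For bounded ferromagnetic susceptibility we also obtain a necessary and sufficient condition for spontaneous RSB in terms of explicit RSB. We do not decide whether these phenomena occur in any given short-range model.

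Section II defines the models and the correlation functions. In section III we build two families of projections from the gauge symmetries of the two replicas. The inequality and its consequences are proved in section IV and discussed in section V. Appendix A treats symmetric spin glasses, including a field of fixed magnitude, and appendix B treats bounded continuous spins.

\section{Two-replica functions and replicon susceptibilities}

Let $\Lambda\subset\mathbb Z^d$ contain $N$ sites, each with a spin $\sigma_x=\pm1$. In a uniform source $J$, the partition function of a sample is
\begin{equation}
Z(J)=\sum_\sigma\exp\Big(\sum_{X}K_X\sigma_X+\sum_x(h_x+J)\sigma_x\Big),\qquad \sigma_X=\prod_{x\in X}\sigma_x .
\end{equation}
Here $X$ runs over the subsets of $\Lambda$ with at least two sites, and the temperature is absorbed in the parameters. All $K_X$ and $h_x$ are independent. Throughout the main text we make two assumptions.

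\medskip
\noindent(H1) The $h_x$ are centered Gaussian variables of variance $\Delta>0$.

\smallskip
\noindent(H2) Each $K_X$ is either \emph{symmetric} or \emph{biased}. A symmetric coupling has the same law as its opposite, and is otherwise arbitrary (it may be zero). The law of a biased coupling belongs to a fixed finite list. Each law in the list has all exponential moments and has the same null sets as its mirror image. Two sites are called \emph{neighbors} if they share a biased coupling, and every site has fewer than $z$ neighbors.
\medskip

Thus finite-range couplings may be Gaussian with any mean and any positive variance, or bimodal with any probabilities in $(0,1)$, with or without dilution. Symmetric couplings may have any range, so that mean-field spin glasses are also included.

All sources lie in a fixed interval $[-J_0,J_0]$. The letters $c$ and $M$ denote positive constants that may change from line to line. Unless otherwise stated they depend only on $\Delta$, $z$, $J_0$ and the list in (H2).

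Brackets denote thermal averages and an overbar denotes the disorder average. With $\partial_y=\partial/\partial h_y$, we set
\begin{equation}
m_x=\langle\sigma_x\rangle,\qquad C_{xy}=\partial_ym_x=\langle\sigma_x\sigma_y\rangle-m_xm_y,\qquad T_{xyw}=\partial_wC_{xy}.
\end{equation}
The matrix $C$ is positive semidefinite and $|C_{xy}|\le1$. Two replicas $a$ and $b$ have the same disorder and sources $J_a$ and $J_b=J_a+\delta$. The 2-replica propagator is
\begin{equation}
\widetilde G(q;J_a,J_b)=\frac1N\sum_{x,y}\cos\big(q\cdot(x-y)\big)\Big(\overline{m^a_xm^b_y}-\overline{m^a_x}\ \overline{m^b_y}\Big).
\end{equation}
Its variation across the line of equal sources is measured by
\begin{equation}
\begin{split}
\D(q)&=\widetilde G(q;J_a,J_a)+\widetilde G(q;J_b,J_b)-2\widetilde G(q;J_a,J_b)\\
&=\frac1N\Var F,\qquad F=\sum_xe^{iq\cdot x}(m_x^a-m_x^b).
\end{split}
\label{D}
\end{equation}
The local version is $\Dl=\int_q\D(q)=N^{-1}\sum_x\Var(m^a_x-m^b_x)$, where $\int_q$ is the normalized integral over the Brillouin zone. Any lower bound on $\D(q)$ that is uniform in $q$ also holds for $\Dl$.

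For a sequence of models with $N\to\infty$ and the same data in (H1) and (H2), let $\D_\infty=\liminf_N\D$ at fixed sources. We say that there is a \emph{cusp} at $J_a$ if $\D_\infty/\delta^2\to\infty$ as $\delta\to0$. We say that there is a \emph{jump} if $\liminf_{\delta\to0}\D_\infty>0$. A cusp excludes a twice continuously differentiable thermodynamic limit of $\widetilde G$ near $(J_a,J_a)$. A jump excludes a continuous one.

The inverse of the replicon operator is the replicon susceptibility \cite{MT}. In terms of the original model,
\begin{equation}
\chi_R(q,q')=\frac1N\overline{\Big|\sum_{x,y}e^{iq\cdot x-iq'\cdot y}C_{xy}\Big|^2},\qquad
\chi_{SG}=\int_q\int_{q'}\chi_R(q,q')=\frac1N\overline{\Tr C^2}.
\end{equation}
Since the kernel is nonnegative, $\chi_{SG}$ is the maximum of the quadratic form of $\chi_R$ over all profiles with $|\Psi(q)|\le1$. Integrating $\partial_Jm_x=\sum_yC_{xy}$ gives
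\begin{equation}
\D(q)\le\delta^2\max_{J\text{ between }J_a,J_b}\chi_R(q,0;J).
\label{easy}
\end{equation}
This is the finite-volume form of the implication found in Ref.~\onlinecite{MT}: a cusp requires an unbounded replicon susceptibility.

For the converse we need susceptibilities at a finite scale. Take any partition of $\Lambda$ into blocks, not necessarily connected, and write $x\sim y$ when $x$ and $y$ lie in the same block. With all correlations evaluated at $J_a$, define
\begin{equation}
\Gamma_{xy}=\overline{C_{xy}^2},\qquad
\chi_2=\frac1N\sum_{x\sim y}\Gamma_{xy},\qquad
\chi_3=\frac1N\sum_{x\sim y\sim w}\overline{T_{xyw}^2}.
\end{equation}
For a single block, $\chi_2=\chi_{SG}$.

\section{Gauge projections for unequal sources}

A local gauge transformation that preserves the thermodynamics of one replica shifts a local field in the other replica. A uniform source difference thus contains a hidden random perturbation. The use of gauge transformations for biased disorder goes back to Nishimori \cite{Nishimori}. We combine it with orthogonal projections of the kind used in variance bounds \cite{ES,WA}.

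We work in $L^2$ of the disorder, with $(f,g)=\overline{f^*g}$ and norm $\|f\|$. Let $\tau_y^J$ be the involution
\begin{equation}
h_y\mapsto-h_y-2J,\qquad K_X\mapsto-K_X\quad\text{for all }X\ni y,
\end{equation}
which leaves the other variables unchanged. By (H2), the law of $-K_X$ has a density $e^{-2\lambda_X}$ with respect to that of $K_X$. The function $\lambda_X$ can be chosen finite and odd, and it is zero for symmetric couplings. Hence
\begin{equation}
\overline{f\circ\tau_y^J}=\overline{f\,e^{-2\theta_y^J}},\qquad
\theta^J_y=\frac{J(h_y+J)}{\Delta}+\sum_{X\ni y}\lambda_X(K_X).
\label{RN}
\end{equation}
We define
\begin{equation}
p_y^J=\frac1{1+e^{2\theta_y^J}},\qquad \Pi_y^Jf=p_y^J\,(f-f\circ\tau_y^J).
\end{equation}

\begin{lemma}
$\Pi_y^J$ is the orthogonal projection whose kernel consists of the $\tau_y^J$-invariant functions. If $x\ne y$ are not neighbors, then for all $J,J'$ the function $p_x^J$ is invariant under $\tau_y^{J'}$, and $\Pi_x^J$ commutes with $\Pi_y^{J'}$.
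\end{lemma}

\noindent\textit{Proof.} Drop the indices. Since $\theta\circ\tau=-\theta$, we have $p\circ\tau=1-p$. Therefore $f-\Pi f=(1-p)f+p\,(f\circ\tau)$ is invariant. If $g$ is invariant, Eq.~(\ref{RN}) gives
\[
\overline{g\,p\,(f\circ\tau)}=\overline{g(1-p)e^{-2\theta}f}=\overline{g\,p\,f}.
\]
So $\Pi f$ is orthogonal to all invariant functions, which proves the first claim. Next, $\theta_x^J$ depends only on $h_x$ and on the biased couplings containing $x$. None of these is changed by $\tau_y^{J'}$. Since the two involutions commute, so do the projections. \hfill$\square$

\medskip
We write $A_y=\Pi_y^{J_a}$ and $B_y=\Pi_y^{J_b}$, and similarly $\tau^a_y,\tau_y^b,p_y^a,p_y^b$. The change of variable $\sigma_y\to-\sigma_y$ shows that $\tau_y^a$ multiplies $\langle\sigma_X\rangle_a$ by $-1$ if $y\in X$ and by $1$ otherwise. The same holds for $b$. Thus, for all $x\ne y$,
\begin{equation}
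A_ym_x^a=B_ym_x^b=0,\qquad A_xm_x^a=2p_x^am_x^a,\qquad B_ym_y^b=2p_y^bm_y^b .
\label{own}
\end{equation}

On the other hand, $\tau_y^b$ sends $h_y+J_a$ to $-(h_y+J_a+2\delta)$. For $x\ne y$, it therefore acts on $m_x^a$ as the shift $h_y\to h_y+2\delta$. Likewise $\tau_x^a$ acts on $m_y^b$ as the shift $h_x\to h_x-2\delta$. From $e^{s\sigma_y}=\cosh s\,(1+\sigma_y\tanh s)$ we get
\begin{equation}
m_x(h_y+s)-m_x(h_y)=\frac{C_{xy}\tanh s}{1+m_y\tanh s}.
\label{shift}
\end{equation}
With $t=\tanh2\delta$, it follows that for all $x\ne y$
\begin{equation}
B_ym_x^a=-\frac{t\,p_y^b\,C^a_{xy}}{1+tm_y^a},\qquad
A_xm_y^b=\frac{t\,p_x^a\,C^b_{xy}}{1-tm_x^b}.
\label{other}
\end{equation}
We always take $0<|\delta|\le1$. Then $|t|$ is comparable to $|\delta|$ and the denominators are bounded away from zero.

The weights $p_y^J$ are not bounded below. The next lemma shows that this costs only a constant. Put $\rho_y=\min_{|J|\le J_0}p_y^J\in(0,1)$.

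\begin{lemma}
Let $f$ be an entry of $C^a$ or of $T^a$, and let $Y$ be a set of at most three sites. Let $s$ be a shift of the fields on $Y$ with all $|s_y|\le2$. Then, for $y\in Y$,
\begin{equation}
\|f\|\le M\Big\|f\prod_{w\in Y}\rho_w\Big\|,\qquad \|f(h+s)\|\le M\|f\|,\qquad\|\partial_yf\|\le M\|f\| .
\label{local}
\end{equation}
\end{lemma}

\noindent\textit{Proof.} Let $\xi$ be the vector formed by the fields on $Y$ and the biased couplings that meet $Y$. Let $|\xi|$ be its $\ell^1$ norm. The product $\rho=\prod_{w\in Y}\rho_w$ is a function of $\xi$. We freeze all other variables and prove the bounds for the average over $\xi$.

The ratio $\zeta=Z(\xi)/Z(\xi=0)$ satisfies $e^{-|\xi|}\le\zeta\le e^{|\xi|}$ and $|\partial_y\ln\zeta|\le1$. The function $P=\zeta^3f$ belongs to the finite-dimensional space $\mathcal V$ spanned by the $e^{k\cdot\xi}$ with integers $|k_i|\le3$. On $\mathcal V$ consider the finite seminorms
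\[
\|P\|_+=\|e^{3|\xi|}P\|,\qquad \|P\|_-=\|\rho\,e^{-3|\xi|}P\| .
\]
Both have as kernel the space $\mathcal V_0$ of functions that vanish almost surely. They are therefore equivalent. The first bound now follows from $\|P\|_-\le\|\rho f\|\le\|f\|\le\|P\|_+$.

For almost every value of the couplings, an element of $\mathcal V_0$ vanishes identically in the fields, because the Gaussian law has full support. Hence $\partial_y$ and the shifts of the fields preserve $\mathcal V_0$. They induce linear maps of $\mathcal V/\mathcal V_0$, bounded uniformly for $|s_y|\le2$. The other two bounds follow from
\[
|f(h+s)|\le e^{3|\xi|+18}|P(h+s)|,\qquad |\partial_yf|\le e^{3|\xi|}\big(|\partial_yP|+3|P|\big).
\]
The constants depend only on the law of $\xi$ and on the function $\rho$. By (H2), finitely many cases occur up to relabeling. \hfill$\square$

\medskip
For the same reason $\varepsilon(\kappa)=\max_y{\rm Prob}(\rho_y<\kappa)$ tends to zero with $\kappa$, uniformly in the model.

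\section{Replicon instability and loss of analyticity}

\subsection{The main inequality}

\begin{theorem}
Assume (H1) and (H2). There are constants $c,\chi_0>0$ with the following property. For every volume, every momentum $q$ and every partition into blocks of at most $n$ sites,
\begin{equation}
\D(q)\ \ge\ c\,\frac{\delta^2\chi_2^2}{\chi_2+\delta^2\chi_3}
\qquad\text{if }n\delta^4\le1\text{ and }\chi_2\ge\chi_0 .
\label{main}
\end{equation}
Moreover $\chi_3\le Mn\chi_2$, and
\begin{equation}
\D(q)\ \ge\ c\,\delta^2(\chi_2-\chi_0)\qquad\text{if }n\delta^2\le1 .
\label{main2}
\end{equation}
\end{theorem}

\noindent\textit{Proof.} We test the function $F$ of Eq.~(\ref{D}) against a centered function $\Theta$. The resulting ratio of a squared first moment to a second moment is familiar from the theory of noise sensitivity \cite{GPS}.

\smallskip
\textit{Step 1: the test function.} Color the sites with $z$ colors so that neighbors have different colors. The matrix $\Gamma_{xy}1_{x\sim y}$ is positive semidefinite by the Schur product theorem. By the triangle inequality for the associated seminorm, some color class $I$ satisfies
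\[
\sum_{x,y\in I,\ x\sim y}\Gamma_{xy}\ge z^{-2}N\chi_2 .
\]
Let $\mathcal E$ be the set of ordered pairs of distinct sites $x\sim y$ in $I$. Since $\Gamma_{xx}\le1$,
\begin{equation}
\sum_{\mathcal E}\Gamma_{xy}\ge N(z^{-2}\chi_2-1).
\label{color}
\end{equation}
Projections attached to distinct sites of $I$ commute. For $(x,y)\in\mathcal E$, Eqs.~(\ref{own}) and (\ref{other}) give
\begin{equation}
u_{xy}:=A_xB_ym_x^a=-\frac{2t\,p_x^ap_y^b\,C^a_{xy}}{1+tm_y^a},\qquad
u'_{xy}:=-A_xB_ym_y^b=-\frac{2t\,p_x^ap_y^b\,C^b_{xy}}{1-tm_x^b}.
\label{u}
\end{equation}
By the first bound in Eq.~(\ref{local}),
\begin{equation}
c\,\delta^2\Gamma_{xy}\le\|u_{xy}\|^2\le M\delta^2\Gamma_{xy}.
\label{unorm}
\end{equation}
We take $\Theta=\sum_{\mathcal E}e^{iq\cdot x}u_{xy}$. Each $u_{xy}$ lies in the range of $A_x$, which is orthogonal to the constants. Thus $\Theta$ is centered and
\begin{equation}
N\D(q)\,\|\Theta\|^2\ge|(F,\Theta)|^2 .
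\label{CS}
\end{equation}

\textit{Step 2: the scalar product.} The function $u_{xy}$ is fixed by both $A_x$ and $B_y$. By Eq.~(\ref{own}), it is orthogonal to $m_w^a$ for every $w\ne x$ and to $m_w^b$ for every $w\ne y$. Therefore
\begin{equation}
{\rm Re}\,(F,\Theta)=\sum_{\mathcal E}\|u_{xy}\|^2+\sum_{\mathcal E}\cos\big(q\cdot(x-y)\big)\,\overline{u_{xy}u'_{xy}} .
\label{scalar}
\end{equation}
We must show that the second sum cannot cancel the first. For $x,y\in I$ put
\[
S_{xy}=1_{x\sim y}\,C^a_{xy}C^b_{xy}\cos\big(q\cdot(x-y)\big),\qquad
\alpha_x=\frac{(p_x^a)^2}{1-tm_x^b},\qquad\beta_x=\frac{(p_x^b)^2}{1+tm_x^a}.
\]
The second sum equals $4t^2$ times the average of $\alpha\cdot S\beta-\sum_x\alpha_x\beta_xS_{xx}$. The diagonal term is at most $MN$.

In every sample $S$ is positive semidefinite, again by the Schur product theorem. With $\gamma=\alpha-\beta$, polarization gives $\alpha\cdot S\beta\ge-\frac14\gamma\cdot S\gamma$. Since $|\theta^{J_a}_x-\theta^{J_b}_x|\le|\delta|(|h_x|+2J_0)/\Delta$, we have $|\gamma_x|\le M|\delta|(1+|h_x|)$. Using $|C^b_{xy}|\le1$, the Cauchy-Schwarz inequality and $n\delta^4\le1$, we obtain
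\[
\overline{\gamma\cdot S\gamma}\le M\delta^2\sum_{x\sim y}\Gamma_{xy}^{1/2}\le MN\delta^2\sqrt{n\chi_2}\le MN\sqrt{\chi_2}.
\]
Together with Eqs.~(\ref{color}) and (\ref{unorm}), this gives ${\rm Re}\,(F,\Theta)\ge N\delta^2(c\chi_2-M\sqrt{\chi_2}-M)$. If $\chi_2\ge\chi_0$ and $\chi_0$ is large enough, then
\begin{equation}
{\rm Re}\,(F,\Theta)\ge cN\delta^2\chi_2 .
\label{num}
\end{equation}

\textit{Step 3: the norm.} For $x'\in I\setminus\{x,y\}$, the projection $A_{x'}$ commutes with $A_xB_y$ and annihilates $m_x^a$. Hence $A_{x'}u_{xy}=0$. So when $x\ne x'$, the product $(u_{xy},u_{x'y'})$ vanishes unless $x'=y$ and, by symmetry, $y'=x$. The remaining terms with $x\ne x'$ contribute at most $\sum_{\mathcal E}\|u_{xy}\|\|u_{yx}\|\le\sum_{\mathcal E}\|u_{xy}\|^2$.

For terms with the same first index and $y\ne w$, commutativity gives $(u_{xy},u_{xw})=\|A_xB_yB_wm_x^a\|^2$. Here
\[
A_xB_yB_wm_x^a=2p_x^ap_y^bp_w^b\int_0^{2\delta}\!\!ds\int_0^{2\delta}\!\!ds'\;T^a_{xyw}(h_y+s,h_w+s').
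\]
By the second bound in Eq.~(\ref{local}), its squared norm is at most $M\delta^4\overline{T_{xyw}^2}$. Summing all terms,
\begin{equation}
\|\Theta\|^2\le MN(\delta^2\chi_2+\delta^4\chi_3).
\label{den}
\end{equation}
Equations (\ref{CS}), (\ref{num}) and (\ref{den}) prove Eq.~(\ref{main}).

Finally, the third bound in Eq.~(\ref{local}) gives $\overline{T_{xyw}^2}\le M\Gamma_{xy}$, so $\chi_3\le Mn\chi_2$. This yields Eq.~(\ref{main2}) when $\chi_2\ge\chi_0$. Otherwise Eq.~(\ref{main2}) is trivial. \hfill$\square$

\subsection{Existence and exponent of the cusp}

The constants in Theorem 1 do not depend on the volume. The thermodynamic limit can therefore be taken before the sources merge. Consider a sequence of growing cubes $\Lambda$, partitioned by a grid of cubes of side $\ell$. Put
\[
\chi_2(\ell)=\liminf_N\chi_2,\qquad\chi_3(\ell)=\limsup_N\chi_3,\qquad\chi_{SG}^\infty=\sup_\ell\chi_2(\ell).
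\]
For a translation invariant model with periodic boundary conditions in which $\Gamma_{0x}\to\Gamma(x)$, one has $\chi_2(\ell)=\sum_x\Gamma(x)\prod_i(1-|x_i|/\ell)_+$. Then $\chi_{SG}^\infty=\sum_x\Gamma(x)$ is the usual infinite-volume susceptibility.

\begin{corollary}
Assume (H1) and (H2), and fix $J_a$ and $q$.

(a) $\liminf_{\delta\to0}\D_\infty(q)/\delta^2\ge c(\chi_{SG}^\infty-\chi_0)$. In particular, $\chi_{SG}^\infty=\infty$ implies a cusp.

(b) Suppose that $\chi_2(\ell)\ge c_1\ell^{2-\eta}$ for large $\ell$, with $c_1>0$ and $\eta<2$. Then, for small $\delta$,
\begin{equation}
\D_\infty(q)\ge c'|\delta|^{2(d-2+\eta)/d}.
\end{equation}

(c) Suppose in addition that $\chi_3(\ell)\le M_1\ell^{(d+6-3\eta)/2}$ for large $\ell$. Then, for small $\delta$,
\begin{equation}
\D_\infty(q)\ge c'|\delta|^{2(d-2+\eta)/(d+2-\eta)}.
\label{hyper}
\end{equation}
The constant $c'>0$ may also depend on $c_1$, $M_1$, $d$ and $\eta$.
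\end{corollary}

\noindent\textit{Proof.} For (a), use Eq.~(\ref{main2}) with $n=\ell^d$. Let $N\to\infty$, then $\delta\to0$, and take the supremum over $\ell$. For (b), use the same inequality with $\ell=\lfloor|\delta|^{-2/d}\rfloor$.

For (c), take $\ell=\lfloor|\delta|^{-4/(d+2-\eta)}\rfloor$. Then $\ell^d\delta^4\le1$ and $\delta^2\chi_3(\ell)\le M_1\ell^{2-\eta}$. Also $\chi_2(\ell)>\chi_0$ for small $\delta$. The right-hand side of Eq.~(\ref{main}) increases with $\chi_2$ and decreases with $\chi_3$. Hence $\D_\infty(q)\ge c'\delta^2\ell^{2-\eta}$, which is Eq.~(\ref{hyper}). \hfill$\square$

\medskip
The hypotheses of (c) are the usual scaling laws for a critical replicon field of dimension $(d-2+\eta)/2$. Under them, if $\D_\infty$ behaves as a power of $|\delta|$, the exponent is at most $2(d-2+\eta)/(d+2-\eta)$. For $d=6$ and $\eta=0$ this bound equals 1, which is a linear cusp.

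\subsection{Equivalence in the phase with broken symmetry}

Let $R=\sigma^1\cdot\sigma^2/N$ be the overlap of two independent configurations of one sample at the same source. Its mean thermal variance is
\begin{equation}
v=\overline{\langle R^2\rangle-\langle R\rangle^2}=N^{-2}\,\overline{\Tr C^2+2\,m\cdot Cm}.
\end{equation}
By spontaneous RSB we mean that $v$ does not tend to zero. No hierarchical structure is assumed. With $V=\chi_{SG}/N$, the bound $m\cdot Cm\le N(\Tr C^2)^{1/2}$ gives
\begin{equation}
V\le v\le V+2\sqrt V .
\label{vV}
\end{equation}

The Gaussian field gives a sharper relation, which is a case of stochastic stability \cite{AC}. Since $\partial_yC_{xy}=-2m_yC_{xy}$, we have $\sum_y\partial_y^2|m|^2=2\Tr C^2-4\,m\cdot Cm$. By Gaussian integration by parts, the average of the left-hand side is $\Delta^{-2}\,\overline{|m|^2\sum_y(h_y^2-\Delta)}$. Its modulus is at most $\sqrt2N^{3/2}/\Delta$. Hence
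\begin{equation}
v=2V+O(N^{-1/2})=4N^{-2}\,\overline{m\cdot Cm}+O(N^{-1/2}).
\label{sumrule}
\end{equation}

Let $\phi=N^{-1}\sum_x\overline{m_x}$. We denote by $\bar\chi=(\phi_b-\phi_a)/\delta$ the mean ferromagnetic susceptibility between the two sources.

\begin{theorem}
Assume (H1) and (H2). For every momentum $q$,
\begin{align}
\D(q)&\ge c\,v_a-M|\delta| &&\text{if }N^{-1/2}\le|\delta|\le1,\label{lower}\\
\Dl&\le M\bar\chi^{1/2}v_a^{1/4} &&\text{if }\delta=N^{-1/2}.\label{upper}
\end{align}
Thus $\liminf_Nv_a>0$ implies a jump at every momentum. For $\delta=N^{-1/2}$, along any sequence with $N\to\infty$ and bounded $\bar\chi$,
\begin{equation}
v_a\to0\quad\Longleftrightarrow\quad\Dl\to0 .
\label{equiv}
\end{equation}
With no assumption on $\bar\chi$, the same equivalence holds for the integrals of $v_a$ and $\Dl$ over any compact interval of $J_a$.
\end{theorem}

\noindent\textit{Proof.} Let $n=\lfloor\delta^{-2}\rfloor\le N$. Choose uniformly at random a partition into $\lfloor N/n\rfloor$ blocks of size $n$ and a possible smaller remainder. Two given sites share a block with probability at least $(n-1)/(2N)$. So some partition has $\chi_2\ge(n-1)V_a/2$, and hence $\delta^2\chi_2\ge V_a/2-\delta^2$. Equation (\ref{main2}) gives
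\begin{equation}
\D(q)\ge cV_a-M\delta^2 .
\label{DV}
\end{equation}
Equation (\ref{lower}) follows from Eq.~(\ref{sumrule}).

Now let $\delta=N^{-1/2}$ and let $\mathbf 1$ be the vector with all entries equal to 1. We use $|m^b-m^a|\le2\sqrt N$, $\partial_Jm=C\mathbf 1$ and $|C\mathbf 1|^2\le(\Tr C^2)^{1/2}\,\mathbf 1\cdot C\mathbf 1$. They give
\[
\Dl\le\frac2{\sqrt N}\int_{J_a}^{J_b}\overline{|C\mathbf 1|}\,dJ
\le\frac2{\sqrt N}\Big(\int_{J_a}^{J_b}\overline{(\Tr C^2)^{1/2}}\,dJ\Big)^{1/2}(N\delta\bar\chi)^{1/2}.
\]
Changing the source from $J_a$ to $J$ amounts to shifting the mean of the $N$ Gaussian fields. The corresponding density has second moment $e^{N(J-J_a)^2/\Delta}\le e^{1/\Delta}$. By the Cauchy-Schwarz inequality, the last integrand is at most $e^{1/(2\Delta)}N\sqrt{V_a}$. With Eq.~(\ref{vV}), this proves Eq.~(\ref{upper}).

The jump and Eq.~(\ref{equiv}) follow at once. For the integrated statement, note that $\int\bar\chi\,dJ_a\le2$ on any interval, because $|\phi|\le1$. Equation (\ref{upper}) then gives $\int\Dl\,dJ_a\le M(\int v_a^{1/2}dJ_a)^{1/2}$. The reverse implication is the integral of Eq.~(\ref{lower}). \hfill$\square$

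\subsection{The overlap selected by unequal sources}

We finally describe the system outside the layer $|\delta|\sim N^{-1/2}$. Let $R^{ab}$ be the overlap of independent configurations of replicas $a$ and $b$, and put $Q_{ab}=\overline{\langle R^{ab}\rangle}=\overline{m^a\cdot m^b}/N$.

The last statement below uses the Ghirlanda-Guerra identities \cite{GG} for a limiting array $(R_{ij})$ of overlaps. They say that for every $k\ge2$, given the overlaps of the first $k$ configurations, $R_{1,k+1}$ has the law $k^{-1}(\mu+\sum_{i=2}^k\delta_{R_{1i}})$. Here $\mu$ is the law of $R_{12}$. Panchenko proved that they imply $R_{12}\ge\min(R_{13},R_{23})$ almost surely \cite{Panchenko}.

\begin{theorem}
Assume (H1) and (H2). Along any sequence with $\delta\to0$ and $N\delta^2\to\infty$:

(a) the mean thermal variance of $R^{ab}$ tends to zero;

(b) $Q_{aa}+Q_{bb}-2Q_{ab}\ge\frac14(v_a+v_b)-o(1)$;

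(c) if the overlap arrays of $a$ and of $b$ each converge in law to an array obeying the Ghirlanda-Guerra identities, and $r_a,r_b$ are the smallest points in the supports of their overlap laws, then $\limsup|Q_{ab}|\le\sqrt{r_ar_b}$.
\end{theorem}

Chen and Panchenko obtained statements of types (a) and (c) for mixed $p$-spin models under changes of temperature or disorder \cite{CP}. Statement (c) is a one-sided version, in any dimension, of the selection of the most distant states found in Refs.~\onlinecite{LW,LMW08}.

\medskip
\noindent\textit{Proof.} (a) Fix a site $x$, a color class $I$ and $\kappa\in(0,1)$. For $y\in I\setminus\{x\}$ put $g_y=\langle\sigma_x\sigma_y\rangle_b/\max(p_y^b,\kappa)$. This function is invariant under $\tau^b_w$ for every $w\in I\setminus\{x,y\}$. The functions $B_yg_y$ are therefore mutually orthogonal, and their norms are at most $1/\kappa$. Hence $|\sum_y(m_x^a,B_yg_y)|\le\sqrt N/\kappa$. By Eq.~(\ref{other}),
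\[
(m_x^a,B_yg_y)=-t\ \overline{\min(1,p_y^b/\kappa)\,\frac{C^a_{xy}\langle\sigma_x\sigma_y\rangle_b}{1+tm_y^a}} .
\]
Summing over $x$ and over the color classes, and adding the terms $y=x$, gives
\[
\frac1{N^2}\,\overline{\Tr C^aC^b+m^b\cdot C^am^b}\le M\Big(\frac1{\kappa|\delta|\sqrt N}+|\delta|+\varepsilon(\kappa)+\frac1N\Big).
\]
Take the limit along the sequence, then let $\kappa\to0$. The same argument applies with $a$ and $b$ exchanged. So the three nonnegative quantities
\begin{equation}
\Tr C^aC^b,\qquad m^b\cdot C^am^b,\qquad m^a\cdot C^bm^a
\label{three}
\end{equation}
have averages $o(N^2)$. Their sum is $N^2$ times the thermal variance of $R^{ab}$.

(b) Write $C^a+C^b=UU^T$ with $U=(\sqrt{C^a},\sqrt{C^b})$. The diagonal blocks of $U^TU$ have operator norm at most $N$. The off-diagonal blocks have operator norm at most $(\Tr C^aC^b)^{1/2}$. With $f=m^a-m^b$, this gives
\[
f\cdot(C^a+C^b)f\le\big(N+(\Tr C^aC^b)^{1/2}\big)|f|^2 .
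\]
Average and divide by $N^2$. The right-hand side becomes $Q_{aa}+Q_{bb}-2Q_{ab}+o(1)$. By Eq.~(\ref{three}) and the Cauchy-Schwarz inequality, the left-hand side becomes $N^{-2}\,\overline{m^a\cdot C^am^a+m^b\cdot C^bm^b}+o(1)$. Now use Eq.~(\ref{sumrule}).

(c) Consider the limiting array of $a$. Take $r>r_a$, so that $\nu=\mu((-\infty,r))>0$. By ultrametricity, the relation ``$i=j$ or $R_{ij}\ge r$'' is an equivalence relation. Given the first $k$ configurations, the next one joins a given class of size $k'$ with probability $(k'-\nu)/k$. It therefore starts a new class with probability at least $\nu/k$. By the conditional Borel-Cantelli lemma, there are almost surely infinitely many classes.

Fix an integer $j$ and $\epsilon>0$. For $k$ large, with probability greater than $1-\epsilon$, the first $k$ configurations contain $j$ whose mutual overlaps are all less than $r$. This condition is open, so it also holds with probability greater than $1-\epsilon$ for large $N$. The barycenter $s^a$ of these $j$ configurations satisfies $|s^a|^2/N\le1/j+(1-1/j)r$. Since $j$ and $r>r_a$ are arbitrary, $r_a\ge0$.

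Construct $s^b$ in the same way, with $r'>r_b$. By (a), all $k^2$ cross overlaps differ from $\langle R^{ab}\rangle$ by $o(1)$ in probability. So does $s^a\cdot s^b/N$. Therefore
\[
\limsup|Q_{ab}|\le\sqrt{(r+1/j)(r'+1/j)}+2\epsilon .
\]
Let $j\to\infty$, $\epsilon\to0$, $r\downarrow r_a$ and $r'\downarrow r_b$. \hfill$\square$

\section{Discussion}

\subsection{Susceptibilities and range of validity}

The curvature of $\widetilde G$ is governed by $\chi_R(q,0)$, whereas spin-glass order is governed by $\chi_{SG}$. Letting $\delta\to0$ in Eqs.~(\ref{easy}) and (\ref{main2}), with a single block, shows that in every finite volume
\begin{equation}
\chi_R(q,0)\ge c\,(\chi_{SG}-\chi_0)\qquad\text{for all }q .
\end{equation}
Under (H1) and (H2), a uniform source thus always couples to spin-glass correlations. Some hypothesis is needed for this. If the spins are locked in antiparallel pairs, the uniform source drops out and $\D=0$, whatever the overlap distribution.

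Our results have definite limits. Assumption (H2) excludes nonzero deterministic couplings. It therefore excludes the pure random field Ising model, in which RSB is known to be absent \cite{ChatterjeeRF}. Arbitrarily weak Gaussian bond disorder brings that model into the present class. Marginality of the replicon enters through the divergence of $\chi_{SG}^\infty$. We do not treat the possibility, raised in Ref.~\onlinecite{MT}, of a singular replicon mode that leaves $\chi_{SG}$ finite. At a mean-field critical point, where $\chi_{SG}$ diverges more slowly than $N$ and each off-diagonal $\Gamma_{xy}$ vanishes, Theorem 1 gives only finite-size information.

The hypothesis of spontaneous RSB must be checked model by model. RSB in a random field has recently been reported for long-range spin glasses \cite{LongRange}. For the short-range model, a recent preprint asserts that the overlap is self-averaging for almost all parameters \cite{IS}. We use neither result. Theorem 1 and Corollary 1 do not require RSB.

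\subsection{Consequences for the functional renormalization group}

The function $\widetilde G(0;J_a,J_b)$ is the second cumulant of the magnetization. Up to 1-replica factors, it is the cumulant of the renormalized random field at the end of the FRG flow. When the ferromagnetic susceptibility is bounded, $|\phi_a-\phi_b|$ is at most a constant times $|\delta|$. The lower bounds of Corollary 1 then also hold in the field variables used by the FRG.

For the models considered here, a search for nonanalytic behavior, as proposed in Ref.~\onlinecite{MT}, can therefore also rule out spin-glass behavior. If the exact infinite-volume cumulant is twice continuously differentiable, then $\chi_{SG}^\infty$ is finite. If it is merely continuous, there is no spontaneous RSB, including RSB reached through a discontinuous transition. These statements concern the exact function with the infrared cutoff removed. They do not control the error of a truncated flow.

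\appendix

\section{Spin glasses with symmetric couplings}

Suppose that all couplings are symmetric and that the fields are independent and symmetrically distributed. Let $\epsilon_x$ be independent uniform signs, with average $E_\epsilon$. By a gauge transformation, the family $m_x(K,h+J\mathbf 1)$, indexed by $x$ and $J$, has the same law as $\epsilon_xm_x(K,h+J\epsilon)$.

\subsection{An upper bound of the same form}

Take $J_b=-J_a=\delta/2$ and put $f(\epsilon)=m_x(K,h+J_a\epsilon)$. Let $\epsilon^y$ be $\epsilon$ with the sign at $y$ reversed. The Efron-Stein inequality \cite{ES} gives
\[
E_\epsilon\big(f(\epsilon)-f(-\epsilon)\big)^2\le4\Var_\epsilon f\le\sum_yE_\epsilon\big(f(\epsilon)-f(\epsilon^y)\big)^2 .
\]
By Eq.~(\ref{shift}), the disorder average of the last sum is at most $M\delta^2\sum_y\Gamma_{xy}$. Under (H1), for blocks with $n\delta^2\le1$, we thus have
\begin{equation}
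c\,\delta^2(\chi_2-\chi_0)\le\Dl\le M\delta^2\chi_{SG}.
\end{equation}
In this case the same correlation function bounds $\Dl$ from both sides.

\subsection{A field of fixed magnitude}

The spin glass in a uniform field $H\ne0$ is gauge equivalent to the model with $h_x=\pm H$ at random and $J=0$. The two models have the same $\Gamma_{xy}$ and the same $v$. Although (H1) fails, we show that the second model satisfies
\begin{equation}
\Dl\ge c\,\delta^2(\chi_2-\chi_0)\qquad\text{for }J_a=0,\ n\delta^2\le1,
\label{bimodal}
\end{equation}
with constants depending only on $H$.

A superscript $\epsilon$ indicates evaluation in the field $h+\delta\epsilon$, and norms now include the average over $\epsilon$. Put $D_x=\|m_x^\epsilon-m_x\|^2=\overline{(m_x^b-m_x^a)^2}$. Taylor's formula gives $E_\epsilon[\epsilon_ym_x^\epsilon]=\delta E_\epsilon C^\epsilon_{xy}+O(\delta^2)$. Bessel's inequality for the signs then yields
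\[
\sum_{y:\,y\sim x}\|E_\epsilon C_{xy}^\epsilon\|^2\le2D_x/\delta^2+Mn\delta^2 .
\]

Let a prime denote the reversal of $h_y$, which preserves the law of the disorder. With $t_y=-\tanh2h_y$, Eq.~(\ref{shift}) reads $t_yC_{xy}=(1+t_ym_y)(m_x'-m_x)$. The same identity holds with superscripts $\epsilon$. Subtracting the two gives $\|C^\epsilon_{xy}-C_{xy}\|^2\le M(D_x+D_y)$. Hence
\[
\Gamma_{xy}\le2\|E_\epsilon C^\epsilon_{xy}\|^2+M(D_x+D_y).
\]
Summing over $x\sim y$ gives $\chi_2\le M(1+\delta^{-2}N^{-1}\sum_xD_x)$. Finally, $\overline{m_x^a}=0$ and $|\overline{m_x^b}|=|\overline{E_\epsilon[\epsilon_xm_x^\epsilon]}|\le|\delta|$. So $N^{-1}\sum_xD_x\le\Dl+\delta^2$, which proves Eq.~(\ref{bimodal}).

Parts (a) and (b) of Corollary 1, and Eq.~(\ref{DV}), follow for $\Dl$ as before. By Eq.~(\ref{vV}), $\liminf_Nv_a>0$ again implies a jump of the local function.

\section{Bounded continuous spins}

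Let the spins take values in $[-1,1]$, with an even single-site measure, and keep (H1) and (H2). We show that the jump and the equivalences of Theorem 2 remain valid.

Lemma 1 and Eqs.~(\ref{own}), (\ref{color}), (\ref{CS}), (\ref{scalar}), (\ref{vV}) and (\ref{upper}) do not use $\sigma_x^2=1$. For $N^{-1/2}\le|\delta|\le1$, take the partition used to prove Eq.~(\ref{DV}). It has $n\delta^2\le1$ and $\delta^2\chi_2\ge V_a/2-\delta^2$. Since $C$ and $T$ are bounded, Step 3 in the proof of Theorem 1 gives $\|\Theta\|^2\le MN$.

In place of the explicit expressions in Eq.~(\ref{u}), Taylor's formula gives
\[
u_{xy}=-4\delta\,p_x^ap_y^aC^a_{xy}+O(\delta^2),\qquad u'_{xy}=-4\delta\,p_x^ap_y^aC^b_{xy}+O(\delta^2),
\]
with errors measured in $L^2$. Insert this in Eq.~(\ref{scalar}) and use the positivity of $S$. The diagonal and error terms total at most $MN|\delta|$, so
\[
{\rm Re}\,(F,\Theta)\ge16\delta^2\sum_{\mathcal E}\|p_x^ap_y^aC^a_{xy}\|^2-MN|\delta| .
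\]
For any $\kappa\in(0,1)$, each squared norm is at least $\kappa^4(\Gamma_{xy}-2\varepsilon(\kappa))$. Equations (\ref{color}) and (\ref{CS}) then give, for every $q$,
\begin{equation}
\sqrt{\D(q)}\ge c\,\kappa^4\big(V_a-M\varepsilon(\kappa)\big)-M|\delta| .
\end{equation}
If $v_a$ stays away from zero, so does $V_a$, by Eq.~(\ref{vV}). For a small fixed $\kappa$, the right-hand side then stays away from zero as $\delta\to0$. This replaces Eq.~(\ref{lower}) in the proof of the jump and of the two equivalences.

\begin{thebibliography}{99}
\bibitem{EA} S. F. Edwards and P. W. Anderson, J. Phys. F \textbf{5}, 965 (1975).
\bibitem{MPV} M. M\'ezard, G. Parisi and M. A. Virasoro, \textit{Spin Glass Theory and Beyond} (World Scientific, 1987).
\bibitem{AT} J. R. L. de Almeida and D. J. Thouless, J. Phys. A \textbf{11}, 983 (1978).
\bibitem{Fisher} D. S. Fisher, Phys. Rev. Lett. \textbf{56}, 1964 (1986).
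\bibitem{TT} G. Tarjus and M. Tissier, Phys. Rev. Lett. \textbf{93}, 267008 (2004).
\bibitem{MT} D. Mouhanna and G. Tarjus, \textit{Spontaneous versus explicit replica symmetry breaking in the theory of disordered systems}, arXiv:0912.3625.
\bibitem{BBM} L. Balents, J.-P. Bouchaud and M. M\'ezard, J. Phys. I (France) \textbf{6}, 1007 (1996).
\bibitem{LW} P. Le Doussal and K. J. Wiese, Phys. Rev. B \textbf{68}, 174202 (2003), arXiv:cond-mat/0305634.
\bibitem{LMW08} P. Le Doussal, M. M\"uller and K. J. Wiese, Phys. Rev. B \textbf{77}, 064203 (2008), arXiv:0711.3929.
\bibitem{FN} S. Franz and M. Ney-Nifle, \textit{On chaos in mean field spin glasses}, arXiv:cond-mat/9412083.
\bibitem{LMW12} P. Le Doussal, M. M\"uller and K. J. Wiese, \textit{Equilibrium avalanches in spin glasses}, arXiv:1110.2011.
\bibitem{AJ} M. Aguilar-Janita, S. Franz, V. Martin-Mayor, J. Moreno-Gordo, G. Parisi, F. Ricci-Tersenghi and J. J. Ruiz-Lorenzo, \textit{Small field chaos in spin glasses}, Proc. Natl. Acad. Sci. USA \textbf{121} (2024).
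\bibitem{Chatterjee} S. Chatterjee, \textit{Disorder chaos and multiple valleys in spin glasses}, arXiv:0907.3381.
\bibitem{CP} W.-K. Chen and D. Panchenko, \textit{An approach to chaos in some mixed $p$-spin models}, arXiv:1201.2198.
\bibitem{Chen} W.-K. Chen, \textit{Chaos in the mixed even-spin models}, arXiv:1211.7354.
\bibitem{IMT} C. Itoi, H. Mukaida and H. Tasaki, \textit{Griffiths-type theorems for short-range spin glass models}, arXiv:2310.04775.
\bibitem{Nishimori} H. Nishimori, Prog. Theor. Phys. \textbf{66}, 1169 (1981).
\bibitem{ES} B. Efron and C. Stein, Ann. Statist. \textbf{9}, 586 (1981).
\bibitem{WA} J. Wehr and M. Aizenman, J. Stat. Phys. \textbf{60}, 287 (1990).
\bibitem{GPS} C. Garban, G. Pete and O. Schramm, Acta Math. \textbf{205}, 19 (2010).
\bibitem{AC} M. Aizenman and P. Contucci, J. Stat. Phys. \textbf{92}, 765 (1998).
\bibitem{GG} S. Ghirlanda and F. Guerra, J. Phys. A \textbf{31}, 9149 (1998).
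\bibitem{Panchenko} D. Panchenko, Ann. of Math. \textbf{177}, 383 (2013).
\bibitem{ChatterjeeRF} S. Chatterjee, Commun. Math. Phys. \textbf{337}, 93 (2015).
\bibitem{LongRange} \textit{Replica symmetry breaking in long-range spin glasses: the Dyson hierarchical model and the one-dimensional ring, with and without a random field}, arXiv:2612.47081.
\bibitem{IS} C. Itoi and Y. Sakamoto, \textit{Self-averaging of replica overlaps in the random field Edwards-Anderson model}, arXiv:2606.18752.
\end{thebibliography}

\end{document}
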